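\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\Cnn}{\C^{n\times n}}
\newcommand{\cond}{\mathsf{cond}}
\newcommand{\Id}{\mathsf{Id}}

\title{\bf On the condition of characteristic polynomials\\
of complex Gaussian matrices: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}{\small
{\bf Abstract.}\quad
B\"urgisser, Cucker and Rocha Cardozo showed that, for an $n\times n$
complex standard Gaussian matrix, each zero of the characteristic
polynomial (in Kostlan's numbering) has a normwise condition number whose
logarithm has mean $\Omega(n)$. We give a short proof of their theorem,
with all its constants. One application of the Cauchy--Schwarz inequality
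to the coefficients bounds the derivative at all the zeros at once. The
resulting estimate is sharp up to an additive $O(\ln n)$.}
\end{quote}

\noindent{\bf AMS subject classifications:} 65F35, 65H04, 60B20

\smallskip

\noindent{\bf Key words:} condition number, characteristic polynomial,
Ginibre ensemble

\section{Introduction}

Numerical analysts avoid the characteristic polynomial when they compute
eigenvalues. Wilkinson~\cite{Wilkinson} tells how this lesson was learned,
and textbooks~\cite[p.~190]{TB} attribute it to the sensitivity of the
zeros to errors in the coefficients. For complex Gaussian matrices the
lesson is a theorem. Their eigenpairs are well-conditioned on
average~\cite{ABBCS}, whereas B\"urgisser, Cucker and Rocha
Cardozo~\cite{BCR} proved that the zeros of their characteristic
polynomials, written in the monomial basis, are normwise ill-conditioned.

The purpose of this note is to show that {\em the latter fact can be read
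off from the sizes of the coefficients and the modulus of the zero, without
examining pairs of eigenvalues}.

We first fix the setting. For a complex polynomial $f$ of degree $n$, let
$\|f\|$ be the Euclidean norm of its coefficient vector in the monomial
basis. The relative normwise condition number of a simple zero
$\zeta\neq0$ is
\begin{equation}\label{eq:def}
 \cond(f,\zeta):=\lim_{\delta\to0}\ \sup_{0<\|g\|\le\delta}\
 \frac{|\zeta_g-\zeta|/|\zeta|}{\|g\|/\|f\|},
\end{equation}
where $\deg g\le n$ and $\zeta_g$ is the zero of $f+g$ near $\zeta$.

A random matrix $A\in\Cnn$ is {\em standard Gaussian} if its $2n^2$ real
coordinates are independent $N(0,1)$ variables. We put
$\chi_A(X):=\det(X\,\Id-A)$. As in~\cite{BCR}, the eigenvalues
$\lambda_1,\ldots,\lambda_n$ of $A$ are taken in {\em Kostlan's numbering}
(see \S\ref{se:eig}), in which $|\lambda_i|^2$ is $\chi^2$-distributed with
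$2i$ degrees of freedom.

The result we reprove is~\cite[Thm.~1]{BCR}. There, the $8$ below is an
unspecified constant $K$.

\begin{theorem}\label{th:main}
Let $n\ge1$, let $A\in\Cnn$ be standard Gaussian, and let
$\lambda_1,\ldots,\lambda_n$ be its eigenvalues in Kostlan's numbering.
Then
\begin{align*}
 \E\ln\cond(\chi_A,\lambda_i)&\ \ge\ \tfrac12(n-1)\ln i-0.79\,n-0.5\,i
   \qquad(1\le i\le n), \tag{a}\\
 \min_{1\le i\le n}\E\ln\cond(\chi_A,\lambda_i)&\ \ge\ 0.05\,n-8, \tag{b}\\
 \E\Big(\frac1n\sum_{i=1}^n\ln\cond(\chi_A,\lambda_i)\Big)
   &\ \ge\ \tfrac12(n-1)\ln n-1.54\,n. \tag{c}
\end{align*}
\end{theorem}

The proof in~\cite{BCR}, which is the only earlier one we know of, factors
$\chi_A'(\lambda_i)$ and applies the triangle inequality to each factor.
With $r_j=|\lambda_j|$, this leaves the sum
$\sum_{j\ne i}\E\ln\frac{r_ir_j}{r_i+r_j}$ to be estimated. Independence of
the $r_j$ and a double harmonic sum give (a) and (c). The bound (b) takes a
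second argument. It treats $i=1$ and $i\ge2$ separately, uses the
$F$-distribution and a comparison lemma, and cuts the sum at $j=20410$ and
$j=180$, respectively.

None of these steps is needed if $\chi_A'$ is left unfactored. All three
bounds then come from one inequality, which does not depend on how the
eigenvalue is selected. By a {\em random eigenvalue} of $A$ we mean any
random variable $\lambda$ with $\chi_A(\lambda)=0$. We write
$\ln^+r:=\ln\max\{1,r\}$.

\begin{theorem}\label{th:any}
Every random eigenvalue $\lambda$ of a standard Gaussian $A\in\Cnn$
satisfies
$$
 \E\ln\cond(\chi_A,\lambda)\ \ge\
 (n-1)\E\ln^+|\lambda|-\tfrac14\E|\lambda|^2-\tfrac32\ln n .
$$
\end{theorem}

The idea is that the second moments of the coefficients of $\chi_A$ are
proportional to the Taylor coefficients of $e^{x/2}$. Cauchy--Schwarz
therefore bounds $|\chi_A'(z)|$ by $e^{|z|^2/4}$ times a random factor which
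does not depend on $z$, and which the determinant offsets up to a power
of~$n$. As this holds for all $z$ simultaneously, we may take $z=\lambda$,
however $\lambda$ depends on $A$.

The ingredients are known. From~\cite{BCR} we keep the bound
$\|\chi_A\|\ge|\det A|$, the use of the logarithmic mean of a $\chi^2$
variable, and the passage from (a) to (c) by averaging. The second moments
of the coefficients are used to study the spectral radius by Bordenave,
Chafa\"\i\ and Garc\'\i a-Zelada~\cite[\S4.1]{BCG}, who follow Basak and
Zeitouni~\cite{BZ}. Our Cauchy--Schwarz step is the usual bound on point
evaluations in Bargmann's space~\cite{Bargmann}. Much finer asymptotics for
$|\chi_A(z)|$ itself were obtained, by deeper methods, by
Lambert~\cite{Lambert}.

Section~\ref{se:prelim} gathers the ingredients and Section~\ref{se:proofs}
proves both theorems. Section~\ref{se:remarks}, on which these proofs do
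not depend, shows that Theorem~\ref{th:any} is sharp up to $O(\ln n)$.

\section{Preliminaries}\label{se:prelim}

\subsection{Condition of a simple zero}

Let $\zeta\ne0$ be a simple zero of a polynomial $f$ of degree $n$. To first
order, $\zeta_g-\zeta=-g(\zeta)/f'(\zeta)$. Maximizing over $g$
in~\eqref{eq:def} gives the standard formula~\cite[\S14.1.1]{Condition}
\begin{equation}\label{eq:formula}
 \cond(f,\zeta)=\frac{\|f\|\,\|(1,\zeta,\ldots,\zeta^n)\|}
 {|\zeta|\,|f'(\zeta)|}.
\end{equation}
Keeping a single coordinate in each of the two norms, we get
\begin{equation}\label{eq:lower}
 \cond(f,\zeta)\ \ge\ \frac{|f(0)|}{|f'(\zeta)|}\,\max\{1,|\zeta|\}^{n-1}.
\end{equation}

\subsection{Numbering the eigenvalues of Gaussian matrices}\label{se:eig}

Let $A\in\Cnn$ be standard Gaussian. Kostlan~\cite{Kostlan} proved that the
multiset of squared moduli of its eigenvalues has the same law as
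$\{q_1,\ldots,q_n\}$, where the $q_i\sim\chi^2_{2i}$ are independent. In
particular, the moduli are almost surely distinct and nonzero.

This result gives the index in Theorem~\ref{th:main} its meaning. Given
$A$, draw $(q_1,\ldots,q_n)$ conditionally on its underlying set being the
set of squared moduli, and call $\lambda_i$ the eigenvalue with
$|\lambda_i|^2=q_i$. We will use only the marginal laws
$|\lambda_i|^2\sim\chi^2_{2i}$, and not the independence.

\subsection{Some moments}

If $q\sim\chi^2_{2i}$, then $\E q^s=2^s\,\Gamma(i+s)/\Gamma(i)$ for $s>-i$.
Setting $s=1$ gives $\E q=2i$. Differentiating at $s=0$ gives
$$
 \E\ln q=\ln2+\Gamma'(i)/\Gamma(i)=\ln2-\gamma+H_{i-1},
$$
where $H_m=\sum_{k=1}^m1/k$ and $\gamma$ is Euler's constant. Now
$\ln2-\gamma>0.115$, and we have the familiar bounds $H_m\ge\ln(m+1)$ and,
for $m\ge1$, $H_m\ge\gamma+\ln m$. Hence
\begin{align}
 \E\ln|\lambda_i|^2&\ \ge\ \ln i+0.115 &&(i\ge1),\label{eq:log1}\\
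 \E\ln|\lambda_i|^2&\ \ge\ \ln(2i-2) &&(i\ge2).\label{eq:log2}
\end{align}

\begin{lemma}\label{le:coef}
Let $A\in\Cnn$ be standard Gaussian and $\chi_A=\sum_{k=0}^na_kX^k$. Then
$$
 v_k:=\E|a_k|^2=2^{n-k}\,\frac{n!}{k!}.
$$
\end{lemma}

\begin{proof}
Up to sign, $a_k$ is the sum of the principal minors of order $n-k$. It is
thus a signed sum of $\binom nk(n-k)!=n!/k!$ different monomials, each a
product of $n-k$ distinct entries of $A$. Each monomial has mean squared
modulus $2^{n-k}$. Any two are orthogonal, because some entry occurs in
just one of them and the entries are independent and centered.
\end{proof}

\section{Proofs of the Theorems}\label{se:proofs}

\begin{proof}[Proof of Theorem~\ref{th:any}]
Put $D:=2^{n-1}(n-1)!$ and $S:=\sum_{k=1}^n|a_k|^2/v_k$. By Cauchy--Schwarz
and Lemma~\ref{le:coef}, for all $z\in\C$,
$$
 |\chi_A'(z)|^2\ \le\ S\sum_{k=1}^nk^2v_k|z|^{2k-2}
 \ =\ SD\sum_{k=1}^n nk\,\frac{(|z|^2/2)^{k-1}}{(k-1)!}
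 \ \le\ n^2SD\,e^{|z|^2/2}.
$$
We take $z=\lambda$ and substitute in~\eqref{eq:lower}. Almost surely,
$$
 \ln\cond(\chi_A,\lambda)\ \ge\ (n-1)\ln^+|\lambda|-\tfrac14|\lambda|^2
 -\tfrac12\ln(n^2S)+\tfrac12\ln\frac{|a_0|^2}{D}.
$$
It remains to take expectations. We have $S\ge|a_n|^2/v_n=1$ and $\E S=n$,
so Jensen's inequality gives $0\le\E\ln(n^2S)\le3\ln n$. The last term has
nonnegative mean since, by~\eqref{eq:log1} for $i=1$ and~\eqref{eq:log2} for
$i\ge2$,
\[
 \E\ln|a_0|^2=\sum_{i=1}^n\E\ln|\lambda_i|^2\ \ge\
 \sum_{i=2}^n\ln(2i-2)=\ln D. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Apply Theorem~\ref{th:any} to $\lambda_i$. From $\ln^+\ge\ln$,
\eqref{eq:log1} and $\E|\lambda_i|^2=2i$ we get
\begin{equation}\label{eq:key}
 \E\ln\cond(\chi_A,\lambda_i)\ \ge\
 \Big[\tfrac12(n-1)\ln i-\tfrac12\,i\Big]
 +\Big[0.0575\,(n-1)-\tfrac32\ln n\Big].
\end{equation}
As $\ln n\le n/2$, the second bracket is at least $-0.75\,n$. This
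gives~(a).

The first bracket is at least $-1$, because
$(n-1)\ln i\ge(i-1)(1-\frac1i)\ge i-2$. The second is at least $0.05\,n-7$,
because $\ln n\le\frac n{200}+\ln200-1\le\frac n{200}+4.3$. This gives~(b).

Finally, $\frac1n\sum_{i=1}^n\ln i\ge\ln n-1$, because $n!\ge(n/e)^n$. The
average over $i$ of the right-hand side of (a) is therefore at least
$$
 \tfrac12(n-1)(\ln n-1)-0.79\,n-\tfrac14(n+1)
 \ =\ \tfrac12(n-1)\ln n-1.54\,n+\tfrac14 .
$$
This gives (c).
\end{proof}

\section{Sharpness and additional remarks}\label{se:remarks}

\subsection{Sharpness}

The argument above loses only a logarithmic term.

\begin{proposition}\label{pr:upper}
Every random eigenvalue $\lambda$ of a standard Gaussian $A\in\Cnn$
satisfies
$$
 \E\ln\cond(\chi_A,\lambda)\ \le\
 (n-1)\E\ln^+|\lambda|-\tfrac14\E|\lambda|^2+4\ln n+3 .
$$
\end{proposition}

\begin{proof}
We borrow a cancellation from the proof of~\cite[Thm.~2]{BCR}. By Ginibre's
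formula~\cite{Ginibre}, the density $\rho_n$ of the eigenvalues, listed in
uniformly random order, is given by $\rho_0=1$ and
$$
 \rho_n(z_1,\ldots,z_n)=\rho_{n-1}(z_1,\ldots,z_{n-1})\,
 \frac{e^{-|z_n|^2/2}}{\pi\,2^n\,n!}\prod_{j<n}|z_n-z_j|^2 .
$$
The last product is $|\chi_A'(z_n)|^2$. Hence the symmetric function
$$
 T:=\sum_{j=1}^n
 \frac{e^{|\lambda_j|^2/2}}{(1+|\lambda_j|^2)^2\,|\chi_A'(\lambda_j)|^2}
$$
has mean
$\E T=\frac{n}{\pi2^nn!}\int_\C(1+|z|^2)^{-2}\,dz=\frac{n}{2^nn!}$.

Let $r=|\lambda|$. In~\eqref{eq:formula} we use the bounds
$|\chi_A'(\lambda)|^{-2}\le T(1+r^2)^2e^{-r^2/2}$ and
$r^{-2}\sum_{k=0}^nr^{2k}\le(n+1)(1+r^{-2})\max\{1,r\}^{2n-2}$. Since
$(1+r^2)^2(1+r^{-2})\le(r+r^{-1})^4$, they yield
$$
 \cond^2(\chi_A,\lambda)\ \le\ \max\{1,r\}^{2n-2}\,e^{-r^2/2}\,(n+1)\cdot
 \|\chi_A\|^2\cdot T\cdot(r+r^{-1})^4 .
$$
Lemma~\ref{le:coef} gives $\E\|\chi_A\|^2\le\sqrt e\,2^nn!$. Moreover,
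$\E|\lambda_j|\le\sqrt{2n}$ and
$\E|\lambda_j|^{-1}\le\E|\lambda_1|^{-1}=\sqrt{\pi/2}$, so summing over $j$
shows that $\E(r+r^{-1})\le3n^{3/2}$. Now take logarithms and apply Jensen's
inequality to each of $\|\chi_A\|^2$, $T$ and $r+r^{-1}$. The claim follows
from
\[
 \tfrac12\ln\big(\sqrt e\,n(n+1)\big)+2\ln\big(3n^{3/2}\big)
 \ \le\ 4\ln n+3. \qedhere
\]
\end{proof}

\subsection{Additional remarks}

The simulations in~\cite[\S4.1]{BCR} could not decide whether the mean
logarithm of the largest condition number has order $n\ln n$ or
$n\ln n\ln\ln n$. The first alternative is the right one. For standard
Gaussian $A\in\Cnn$ with $n\ge2$,
$$
 \E\ln\max_{1\le i\le n}\cond(\chi_A,\lambda_i)
 \ =\ \frac{n-1}2\,\ln\frac{2n}e+O(\ln n).
$$
For the upper bound, apply Proposition~\ref{pr:upper} to a maximizing
eigenvalue and note that
$(n-1)\ln^+r-\frac14r^2\le\frac{n-1}2\ln\frac{2n}e$ for all $r\ge0$. For the
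lower bound, apply Theorem~\ref{th:any} to $\lambda_n$ and
use~\eqref{eq:log2}.

As is the case in~\cite[\S4.2]{BCR}, the lower bounds persist for the Weyl
norm, given by $\|f\|_W^2=\sum_k\binom nk^{-1}|a_k|^2$ for
$f=\sum_ka_kX^k$. The corresponding condition number is
$$
 \cond_W(f,\zeta)=\frac{\|f\|_W\,(1+|\zeta|^2)^{n/2}}{|\zeta|\,|f'(\zeta)|}.
$$
It satisfies~\eqref{eq:lower}, which is the only property of $\cond$ used in
Section~\ref{se:proofs}. Theorems~\ref{th:main} and~\ref{th:any} therefore
hold for $\cond_W$ too.

\end{document}
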